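# Multivariate isotonic regression of many equicorrelated variates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multivariate isotonic regression was introduced by Sasabuchi, Inutsuka and Kulatunga [13]. It is the maximum likelihood estimator of ordered normal mean vectors with known covariance matrices. In [14] the same authors extended their algorithm, which revises one row at a time by a univariate isotonic regression, from two variates to any number $p$. For equicorrelated variates with positive correlation they proved convergence however large $p$ is. One may then ask what the algorithm produces when $p$ really is large, and whether its cycles improve the estimate.

We answer this for $k$ independent normal vectors under the simple order, with the algorithm started from the data. The common covariance matrix is equicorrelated, with a positive correlation bounded away from one. We scale it to be $I+\gamma\mathbf 1\mathbf 1'$ and put

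$$\Gamma=\gamma(p-1),\qquad N=\Gamma\,(1-e^{-8n/(3\Gamma)}),\tag{1.1}$$

where $n$ is the number of cycles. The regression itself corresponds to $n=\infty$ and $N=\Gamma$.

Suppose that all means are zero, $N\to\infty$ and $N/k^2\to0$. We show that each row of the $n$-th approximation follows the same nonrandom trend:

$$\frac{k^{1/2}}{(cN)^{3/4}}\,\theta^{(n)}_{i,\lceil kt\rceil}\longrightarrow\frac{2t-1}{2\sqrt{t(1-t)}},\qquad 0<t<1.$$

Here $c=1.0542\ldots$ is four times the variance of Chernoff's distribution. The limit is a multiple of the quantile function of Student's distribution with two degrees of freedom. The quadratic risk of a row is asymptotic to $\frac14(cN)^{3/2}\log(k^2/N)$, whereas ignoring the correlation gives a risk of order $\log k$ for every $p$.

Two further results follow. For uniformly Lipschitz isotonic means, the $n$-th approximation is consistent in mean absolute error if and only if $\min(n,\Gamma)=o(k^{2/3})$. For fixed $\gamma$ the maximum likelihood estimator is thus consistent exactly when $p=o(k^{2/3})$, and stopping early restores consistency. Also, for fixed $\gamma$, $p\to\infty$ and $p=o(k^2)$, the multivariate $\bar\chi^2$ statistic under homogeneity is asymptotic to $\frac12c^{3/2}\gamma^{1/2}p^{3/2}\log(k^2/p)$.

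The closest earlier results concern other failures of order restricted maximum likelihood. Lee [9], Hwang and Peddada [7] and Chaudhuri and Perlman [3] studied the estimator of a control mean compared with many treatments. Poor performance under correlation is discussed in [7] and by Peddada, Dunson and Tan [11]. As far as we know, no limit shape, consistency threshold or asymptotic risk has been given for the regression of [13] with $p\to\infty$, or for the iterates of [14].

Section 2 contains the definitions and the known results we use. Section 3 rewrites the algorithm in terms of cumulative sums, and section 4 proves a law of large numbers for it. The theorems on estimation are in section 5 and the theorem on testing is in section 6.

## 2 Definitions and known results

Let $k,p\ge2$. A $p\times k$ matrix $\theta$ has rows $\theta^i$ and columns $\theta_\nu$. A row is *isotonic* if it is nondecreasing, and a matrix is isotonic if all its rows are. We write $\Pi$ for the Euclidean projection onto the isotonic rows. The observations are

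$$x_{i\nu}=\mu_{i\nu}+\varepsilon_{i\nu}+\sqrt\gamma\,\varepsilon_{0\nu},\qquad 1\le i\le p,\quad 1\le\nu\le k,\tag{2.1}$$

where $\mu$ is isotonic, the $\varepsilon$'s are independent standard normal variables, and $0<\gamma\le\gamma_0$ for a fixed $\gamma_0$. Each column has covariance matrix $\Lambda=I+\gamma\mathbf 1\mathbf 1'$, with correlation $\gamma/(1+\gamma)$.

DEFINITION 2.1. The *multivariate isotonic regression* $\hat\theta$ is the isotonic matrix minimizing $\sum_\nu(x_\nu-\theta_\nu)'\Lambda^{-1}(x_\nu-\theta_\nu)$.

For this $\Lambda$ the constant $b$ of [14, Corollary 4.1] equals $\Gamma/(1+\Gamma)$. The algorithm, with the starting values suggested there, takes the following form.

DEFINITION 2.2. Put $\theta^{i(1)}=x^i$ for $i<p$. At the steps $(n,i)=(1,p),(2,1),\dots,(2,p),(3,1),\dots$ compute

$$\theta^{i(n)}=\Pi\Big(x^i-\frac b{p-1}\sum_{j\ne i}(x^j-\theta^j)\Big),$$

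where $\theta^j$ is the latest approximation to the $j$-th row.

THEOREM 2.1 ([14, Theorem 4.1 and Corollary 4.1]). *As $n\to\infty$, $\theta^{(n)}$ converges to $\hat\theta$.*

Accordingly we put $\theta^{(\infty)}=\hat\theta$ and let $2\le n\le\infty$. The number $N$ in (1.1) satisfies

$$\tfrac12\min(n,\Gamma)\le N\le3\min(n,\Gamma),\qquad N\le\Gamma\le\gamma_0p.\tag{2.2}$$

For a function $F$ on $\{0,\dots,k\}$ let $\mathcal CF$ be its greatest convex minorant. We call $\mathcal GF=F-\mathcal CF$ its *gap*. The gap is nonnegative and vanishes at $0$ and $k$. The *cumulative sum* of a row $u$ is the function $\nu\mapsto u_1+\dots+u_\nu$.

THEOREM 2.2 (see [12, Chapters 1 and 2]). *If $u$ has cumulative sum $F$, then $\Pi u$ has cumulative sum $\mathcal CF$. If $u$ is standard normal, then $E|\Pi u|^2=H_k=1+\frac12+\dots+\frac1k$.*

Let $B$ be a standard two-sided Brownian motion and let $V$ be the almost surely unique minimizer of $B(t)+t^2$. The law of $V$ is Chernoff's distribution.

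THEOREM 2.3 (Groeneboom [6, Lemmas 2.1 and 2.4]; see also Janson [8, (1.7)]). *We have $E\min_t\{B(t)+t^2\}=-3EV^2$ and $EV^2=0.26355\ldots$*

We put $c=4EV^2$. The letter $C$ denotes constants depending only on $\gamma_0$, and $\|U\|_2=(EU^2)^{1/2}$. Limits are taken along arbitrary sequences of the parameters, including $\gamma$, $n$ and $i$, subject to the stated conditions. They are therefore uniform in those parameters.

## 3 The algorithm in terms of cumulative sums

The operator $\mathcal C$ preserves order and commutes with the addition of affine functions. If $M$ is convex, then $\mathcal CF+M$ is a convex minorant of $F+M$, so that

$$\mathcal G(F+M)\le\mathcal GF.\tag{3.1}$$

Give the step $(n,i)$ the number $m=m(n,i)=(n-2)p+i+1$, and write $i=i(m)$. Let $X_i$ and $R_m$ be the cumulative sums of $x^i$ and $x^i-\theta^{i(n)}$. For any sequence $f$ put

$$\langle f\rangle_m=\frac1{p-1}\sum_{l=1}^{p-1}f_{m-l}.$$

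Then $R_m=0$ for $m\le0$, and for $m\ge1$ Theorem 2.2 gives

$$D_m=b\langle R\rangle_m,\qquad R_m=\Phi_{i(m)}(D_m),\tag{3.2}$$

where

$$\Phi_i(D)=X_i-\mathcal C(X_i-D)=D+\mathcal G(X_i-D).$$

We use this recursion for arbitrary functions $X_1,\dots,X_p$.

Let $\ell$ be a positive affine function on $[0,k]$ and put $\|F\|=\max_\nu|F(\nu)|/\ell(\nu)$. The map $\Phi_i$ preserves order, and $\Phi_i(D+u\ell)=\Phi_i(D)+u\ell$ for real $u$. Hence $\Phi_i$, like $\mathcal C$, is nonexpansive in this norm. For constant $\ell$ this is the familiar argument for Marshall's lemma.

LEMMA 3.1. (a) *We have $0\le R_m\le R_{m+p}$.*

(b) *Adding convex functions to the $X_i$ does not increase $R_m$. Adding affine functions does not change it.*

(c) *Adding the same function $F$ to all the $X_i$ changes $R_m$ by at most $2\|F\|$ in norm.*

PROOF. Parts (a) and (b) hold for $m\le0$. They follow for all $m$ by induction, using $\Phi_i(D)\ge D$, the monotonicity of $\Phi_i$, and (3.1).

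In (c), write the new value of $R_m$ as $R_m+F+\delta_m$. Then $\delta_m=-F$ for $m\le0$, and for $m\ge1$

$$\delta_m=\mathcal C(X_{i(m)}-D_m)-\mathcal C\big(X_{i(m)}-D_m+(1-b)F-b\langle\delta\rangle_m\big).$$

Induction gives $\|\delta_m\|\le\|F\|$. □

LEMMA 3.2. *Let $1\le m_0\le m_1$ and $\bar e,\Delta\ge0$. Suppose that $e_m\le\bar e$ for $m_0-p<m<m_0$, and that $e_m\le b\langle e\rangle_m+\Delta$ for $m_0\le m\le m_1$. Then for $m_0\le m\le m_1$,*

$$e_m\le\bar e+\Delta\min\{1+\Gamma,\ 2+2m/p\}.$$

*For $m\le m(n,i)$ the minimum is at most $\min(1+2n,\,1+4N)$.*

PROOF. Each of the sequences $f_m=1+\Gamma$ and $f_m=2+2m/p$ is nonnegative for $m>-p$ and satisfies $b\langle f\rangle_m+1\le f_m$ for $m\ge1$. By induction $e_m\le\bar e+\Delta f_m$. The last assertion follows from $m(n,i)\le(n-1)p+1$ and (2.2). □

## 4 A law of large numbers for the gaps

Let $W_j$, $0\le j\le p$, be the cumulative sum of the row $(\varepsilon_{j\nu})_\nu$ after subtraction of its average. These are independent Gaussian bridges. Put

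$$h(\nu)=\{\nu(k-\nu)/k\}^{1/2},\qquad G_{j,a}=\mathcal G(W_j-ah).$$

Thus $h(\nu)$ is the standard deviation of $W_j(\nu)$, and $G_{j,a}$ is nonincreasing in $a$ by (3.1). We shall see that the average of $G_{j,a}$ over $j$ is close to $ca^{-1/3}h$. The recursion (3.2) therefore nearly preserves the multiples of $h$.

Regard $\nu$ as a real variable and let $s=\log\{\nu/(k-\nu)\}$. Direct calculation gives

$$s'=h^{-2},\qquad h'^2=\frac1{4h^2}-\frac1k,\qquad h''=-\frac1{4h^3},\qquad\Big|\frac{d\log h}{ds}\Big|\le\frac12.\tag{4.1}$$

From now on $\ell$ is the tangent to $h$ at an integer $\nu_0$ with $0<\nu_0<k$. With $h_0=h(\nu_0)$ and $s_0=s(\nu_0)$,

$$\ell=h\cosh\frac{s-s_0}2,\qquad \ell^2-h^2=\frac{(\nu-\nu_0)^2}{4h_0^2}.\tag{4.2}$$

In particular $\|h\|=1$. The bridge $W_j(\nu)$ has the law of $k^{-1/2}(k-\nu)B(e^s)$. By (4.2) and Brownian scaling,

$$E\|W_j\|^2\le4E\sup_{u>0}\frac{B(u)^2}{(1+u)^2}\le C.\tag{4.3}$$

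Local limits of gaps were obtained by Wang [15] and by Durot and Tocquet [5]. We need the following version, whose bound holds up to the ends of the interval.

LEMMA 4.1. *Let $a\ge1$. Let $J\subset\{1,\dots,k-1\}$ and $\nu_*\in J$ be such that $|s-s(\nu_*)|\le1/a$ on $J$. Put $y=a^{-1/3}h(\nu_*)$.*

(a) *We have $\|\max_JG_{1,a}\|_2\le C\min(y,y^{3/2})$.*

(b) *If $a\to\infty$ and $y\to\infty$, then $y^{-1}E\max_JG_{1,a}$ and $y^{-1}E\min_JG_{1,a}$ both tend to $c$.*

PROOF. Let $h_*=h(\nu_*)$, let $\ell_*$ be the tangent at $\nu_*$, and write $\nu=\nu_*+y^2t$. Gaps are unaffected by affine functions. Hence $G_{1,a}/y$ has the law of the gap of $F=B+\phi$ on the lattice of values of $t$, where by (4.2)

$$\phi(t)=\frac{a(\ell_*-h)}y=\frac{h_*t^2}{4(\ell_*+h)}.$$

We use the same $B$ for all parameter values. With $u=a^{-2/3}|t|/2$, equations (4.1) and (4.2) give $|\ell_*/h_*-1|\le u$ and $h^2=\ell_*^2-h_*^2u^2$. Therefore

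$$\phi(t)\ge\frac{t^2}{8+4a^{-2/3}|t|}\ge\phi_0(t):=\frac{t^2}{8+4|t|},\tag{4.4}$$

and $\phi(t)\to t^2/8$ uniformly on bounded sets as $a\to\infty$. On $J$, (4.1) gives $e^{-1/2}\le h/h_*\le e^{1/2}$ and $|t|\le3a^{-1/3}$, and hence $\phi\le2$.

(a) A gap is at most $F-\min F$. On $J$ it is thus at most

$$\Xi=2+\max_{|t|\le3}B(t)-\min_t\{B(t)+\phi_0(t)\}.$$

Since $\phi_0$ grows linearly, $\Xi$ and $\tau=\sup\{|t|:B(t)+\phi_0(t)\le0\}$ have finite moments of all orders. This proves (a) when $y^2\ge1/3$.

If $y^2<1/3$, then $J=\{\nu_*\}$. The gap at $t=0$ vanishes unless $F$ is negative at some other lattice point, and this requires $\tau\ge y^{-2}$. By the Cauchy–Schwarz and Markov inequalities, $E[\Xi^2;\tau\ge y^{-2}]\le Cy$. This proves (a) in the remaining case.

(b) The lattice has mesh $y^{-2}$ and extends over $[-a^{2/3},a^{2/3}]$, because $h_*^2\le\min(\nu_*,k-\nu_*)$. Let $\check F$ be the greatest convex minorant on the real line of $F_\infty(t)=B(t)+t^2/8$. We claim that almost surely $\mathcal CF(t)\to\check F(0)$ for lattice points $t\to0$.

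The number $\check F(0)$ is the infimum of the values at $0$ of the chords of $F_\infty$ with ends on opposite sides of $0$. Each such chord is a limit of lattice chords of $F$. Hence $\limsup\mathcal CF(t)\le\check F(0)$.

Conversely, let $q$ be a supporting line of $\check F$ at $0$, and choose $K\ge1$ with $q(t)-B(t)\le K|t|$ for $|t|\ge1$. By (4.4), $F\ge q$ for $|t|\ge16K$ as soon as $a^{2/3}\ge8K$. For $|t|\le16K$, $F$ converges uniformly to $F_\infty\ge q$. Thus $\mathcal CF\ge q-o(1)$, which proves the claim.

By domination by $\Xi$, both expectations in (b) tend to $-E\check F(0)$. The value of this constant is indicated in [6, Remark 2.7], and we derive it from Theorem 2.3. Scaling gives $E\min\check F=-6EV^2$. The minimizer of $F_\infty(t)-\lambda t$ has the law of $4\lambda+4V$, so the slope $\check F'(t)$ has the law of $t/4-V$. Hence

$$E\{\check F(0)-\min\check F\}=\int_0^\infty E(V-t/4)_+\,dt+\int_{-\infty}^0E(t/4-V)_+\,dt=2EV^2.$$

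It follows that $-E\check F(0)=4EV^2=c$. □

For $a\ge1$ define

$$Y_a=\Big\|\frac1{p-1}\sum_{j=1}^pG_{j,a}\Big\|,\qquad Z_a=\max_{1\le i\le p}\Big\|\frac{a^{1/3}}{p-1}\sum_{1\le j\le p,\ j\ne i}G_{j,a}-ch\Big\|.$$

LEMMA 4.2. (a) *We have $\|Y_a\|_2\le C(1+a/p)^{1/2}\min(a^{-1/3},\,a^{-1/2}h_0^{1/2})$.*

(b) *If $a\to\infty$, $a/p\to0$ and $a^{-1/3}h_0\to\infty$, then $\|Z_a\|_2\to0$.*

PROOF. Partition $\{1,\dots,k-1\}$ into the nonempty sets among

$$J_r=\{\nu:r\le a(s-s_0)<r+1\},\qquad r\in\mathbb Z.$$

Let $U^+_{jr}$ and $U^-_{jr}$ be the maximum and minimum of $a^{1/3}G_{j,a}/h$ on $J_r$, and let $\bar U_r^\pm$ be their averages over $1\le j\le p$. By (4.2),

$$\omega_r:=\max_{J_r}h/\ell\le4e^{-|r|/(2a)}.$$

By (4.1), $|\log(h/h_0)|\le(|r|+1)/(2a)$ on $J_r$. With $\zeta=\min(1,a^{-1/6}h_0^{1/2})$, Lemma 4.1 (a) therefore gives

$$\omega_r\|U^\pm_{jr}\|_2\le C\zeta e^{-|r|/(4a)}.\tag{4.5}$$

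The bridges are independent. Bounding a maximum by a sum, we obtain

$$E\max_r\omega_r^2(\bar U_r^\pm-EU_{1r}^\pm)^2\le C\zeta^2a/p.\tag{4.6}$$

Since $a^{1/3}Y_a\le2\max_r\omega_r\bar U_r^+$, part (a) follows.

Under the conditions of (b), Lemma 4.1 (b) shows that $EU_{1r}^\pm\to c$ uniformly for $|r|\le Ka$, for each fixed $K$. For the other $r$ we have $\omega_r|EU_{1r}^\pm-c|\le Ce^{-K/4}$. Together with (4.6), this shows that

$$\Big\|\frac{a^{1/3}}p\sum_{j=1}^pG_{j,a}-ch\Big\|\le\max_{r,\pm}\omega_r|\bar U_r^\pm-c|\longrightarrow0$$

in mean square. Omitting any one row from the average changes the left side by at most $(p-1)^{-1}\max_{j,r}\omega_rU^+_{jr}$. By (4.5) this has mean square at most $Ca/p$. □

## 5 Limiting behaviour of the algorithm

Let $M_i$ be the cumulative sum of $\mu^i$. Let $\xi_i$ be the average of the entries of $x^i-\mu^i$, so that $E\xi_i^2=(1+\gamma)/k$. Then

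$$X_i(\nu)=M_i(\nu)+W_i(\nu)+\sqrt\gamma\,W_0(\nu)+\xi_i\nu.$$

For a given row $i$ put $\vartheta_\nu=\theta^{(n)}_{i\nu}-\mu_{i\nu}-\xi_i$, and let $S$ be the cumulative sum of $\vartheta$. Then $S(0)=S(k)=0$, and for finite $n$

$$S=W_i+\sqrt\gamma\,W_0-R_{m(n,i)}.\tag{5.1}$$

Denote by $R_m^0,D_m^0$ the solution of (3.2) for $X_j=W_j$. Lemma 3.1 gives

$$0\le R_m\le R_m^0+2\sqrt\gamma\,\|W_0\|\ell,\qquad\text{and}\qquad\|R_m-R_m^0\|\le2\sqrt\gamma\,\|W_0\|\ \text{ if }\mu=0.\tag{5.2}$$

We write $N_1=1+N$ and $A=(cN)^{3/4}$.

LEMMA 5.1. *For every isotonic $\mu$,*

$$\|S(\nu_0)\|_2\le C\min(N_1^{3/4}h_0,\ N_1^{2/3}h_0^{4/3}).$$

PROOF. By Theorem 2.1 and Fatou's lemma we may take $n$ finite. Let $a\ge1$. Put $e_m=\|(D_m^0-ah)_+\|$ for $m\ge1$ and $e_m=0$ for $m\le0$. By the properties of $\Phi_i$,

$$R_m^0\le ah+G_{i(m),a}+e_m\ell$$

for all $m$. Averaging gives $e_m\le b\langle e\rangle_m+Y_a$. By Lemma 3.2,

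$$0\le D_m^0\le ah+\min\{1+\Gamma,\ 2+2m/p\}\,Y_a\ell.\tag{5.3}$$

Take $a=2\min(N_1^{3/4},N_1^{2/3}h_0^{1/3})$. Then $1\le a\le Cp$, by $h_0^2\ge1/2$ and (2.2). Lemmas 4.1 (a) and 4.2 (a) yield

$$\|R^0_{m(n,i)}(\nu_0)\|_2\le ah_0+CN_1\min(a^{-1/3}h_0,\ a^{-1/2}h_0^{3/2})\le Cah_0.$$

Now apply (5.1), (5.2) and (4.3). □

The next proof follows the pattern of convergence proofs for monotone difference schemes, as in Barles and Souganidis [2].

LEMMA 5.2. *If $\mu=0$, $N\to\infty$ and $h_0/N^{1/4}\to\infty$, then*

$$\|S(\nu_0)+Ah_0\|_2=o(Ah_0).$$

PROOF. For fixed $k,p,\gamma$, the variables $R_{m(n,i)}(\nu_0)$ increase with $n$ and are bounded in mean square, so they converge in mean square. A term of our sequence with $n=\infty$ may therefore be replaced by one with a sufficiently large finite $n$. Put $m_*=m(n,i)$. By (5.1), (5.2) and (4.3), it suffices to prove

$$\|R^0_{m_*}(\nu_0)-Ah_0\|_2=o(Ah_0).\tag{5.4}$$

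Let $\kappa=N/\Gamma\in(0,1]$ and

$$\alpha(\tau)=\{(1-e^{-8\kappa\tau/3})/\kappa\}^{3/4}.$$

Then

$$\alpha'=2(\alpha^{-1/3}-\kappa\alpha),\qquad\alpha(n/N)=1,\qquad0\le(\alpha^{4/3})'\le8/3.\tag{5.5}$$

Fix $0<\eta<1/4$. On $[\eta,\eta+n/N]$ we have $\delta\le\alpha\le2$, where $\delta=(1-e^{-8\eta/3})^{3/4}$. Hence $\alpha'$ and $\alpha''$ are bounded there in terms of $\eta$ alone. The $O$-terms below may depend on $\eta$.

For $1\le m\le m_*$ define

$$a_m=A\,\alpha\Big(\eta+\frac m{pN}\Big),\qquad G_m=G_{i(m),a_m},\qquad e_m=\|D_m^0-a_mh\|.$$

Since $\Phi_i$ is nonexpansive,

$$\|R_m^0-a_mh-G_m\|\le e_m.\tag{5.6}$$

Let $p\le m\le m_*$. The mean of $1,\dots,p-1$ is $p/2$, and $A^{4/3}=cN$. Thus Taylor's formula and (5.5) give

$$\langle a\rangle_m=a_m-ca_m^{-1/3}+a_m/\Gamma+O(A/N^2).$$

As $b(1+1/\Gamma)=1$, this says that

$$b\{\langle a\rangle_m+ca_m^{-1/3}\}=a_m+O(A/N^2).$$

Averaging (5.6), we obtain $e_m\le b\langle e\rangle_m+\Delta$, where

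$$\Delta=\max_{p\le m\le m_*}\|\langle G\rangle_m-ca_m^{-1/3}h\|+O(A/N^2).$$

We show that $\|\Delta\|_2=o(A/N)$. Fix $0<\epsilon<1$ and let $\mathcal A$ consist of the numbers $\delta A(1+\epsilon)^j$, $j=0,1,\dots$, not exceeding $8A$. Its size depends only on $\eta$ and $\epsilon$. Since $a_m-a_{m-p+1}=O(A/N)$, for large $N$ the numbers $a_{m-p+1},\dots,a_m$ lie between two members $a'$ and $a''=(1+\epsilon)^2a'$ of $\mathcal A$. The preceding $p-1$ steps revise each row other than $i(m)$ once. Hence

$$\frac1{p-1}\sum_{j\ne i(m)}G_{j,a''}\le\langle G\rangle_m\le\frac1{p-1}\sum_{j\ne i(m)}G_{j,a'}.$$

It follows that

$$\Delta\le(\delta A)^{-1/3}\big(c\epsilon+\max_{a\in\mathcal A}Z_a\big)+O(A/N^2).$$

Every $a\in\mathcal A$ is of order $N^{3/4}$, so Lemma 4.2 (b) applies by (2.2) and our hypothesis on $h_0$. Since $A^{-1/3}=A/(cN)$ and $\epsilon$ is arbitrary, $\|\Delta\|_2=o(A/N)$.

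For $1\le m<p$, (5.3) with $a=a_p$ gives $e_m\le a_p+4Y_{a_p}$. By Lemma 3.2, Lemma 4.2 (a) and (5.5),

$$\|e_{m_*}\|_2\le a_p+4\|Y_{a_p}\|_2+(1+4N)\|\Delta\|_2\le(8\eta/3)^{3/4}A+o(A).$$

Also $|(a_{m_*}/A)^{4/3}-1|\le\frac83(\eta+2/N)$ by (5.5), and $\|G_{m_*}(\nu_0)\|_2=o(Ah_0)$ by Lemma 4.1 (a). Evaluate (5.6) at $\nu_0$, where $\ell=h_0$. Since $\eta$ is arbitrary, (5.4) follows. □

THEOREM 5.1. *In the model (2.1) let $\mu=0$, $2\le n\le\infty$, $N\to\infty$ and $N/k^2\to0$. Then for every row $i$ and every fixed $0<t<1$,*

$$\frac{k^{1/2}}{(cN)^{3/4}}\,\theta^{(n)}_{i,\lceil kt\rceil}\longrightarrow\frac{2t-1}{2\sqrt{t(1-t)}}\quad\textit{in mean square},\tag{5.7}$$

*and*

$$E|\theta^{i(n)}|^2\sim\tfrac14(cN)^{3/2}\log(k^2/N).\tag{5.8}$$

*Formula (5.8) also holds for the average of the $p$ rows, and it remains true if each row is first centred.*

PROOF. Since $\mu=0$, the function $S$ is convex. For $1\le d\le\min(\nu,k-\nu)$,

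$$\frac{S(\nu)-S(\nu-d)}d\le\vartheta_\nu\le\frac{S(\nu+d)-S(\nu)}d.\tag{5.9}$$

Put $\bar\nu=\min(\nu,k+1-\nu)$ and suppose that $\bar\nu/\sqrt N\to\infty$. Take $d=\lceil\epsilon h(\nu)^2\rceil$ with fixed $0<\epsilon<1/4$. On $[\nu-d,\nu+d]$ the function $h^2$ lies between two absolute positive multiples of $\bar\nu$. By Lemma 5.2 and the formula for $h''$, both bounds in (5.9) differ from $-Ah'(\nu)$ by at most $(C\epsilon+o(1))A/h(\nu)$ in $\|\cdot\|_2$. Therefore

$$\|\vartheta_\nu+Ah'(\nu)\|_2=o(A/h(\nu)).\tag{5.10}$$

Since $\|\xi_i\|_2=O(k^{-1/2})$, this proves (5.7).

For every $\nu$, convexity and $S(0)=S(k)=0$ give

$$\frac{S(\nu)}\nu\le\vartheta_\nu\le-\frac{S(\nu-1)}{k+1-\nu}.\tag{5.11}$$

By Lemma 5.1 we have, without any condition on $N$ and $k$,

$$E\vartheta_\nu^2\le C\min(N_1^{3/2}\bar\nu^{-1},\ N_1^{4/3}\bar\nu^{-2/3}).\tag{5.12}$$

Let $K=\log(k^2/N)$. Put $u_\nu=-Ah'(\nu)$ if $\bar\nu>K\sqrt N$, and $u_\nu=0$ otherwise. By (5.12), the sum of $E\vartheta_\nu^2$ over $\bar\nu\le K\sqrt N$ is $O(A^2\log K)$. Over the other indices,

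$$\sum h(\nu)^{-2}=\sum\Big(\frac1\nu+\frac1{k-\nu}\Big)\sim K.$$

Thus (4.1) gives $|u|^2\sim A^2K/4$, and (5.10) gives $E|\vartheta-u|^2=o(A^2K)$. The vector $u$ is the same for all rows, so the last estimate also holds for their average. Finally, $\vartheta$ is the centred row and $kE\xi_i^2=O(1)$. □

THEOREM 5.2. *In the model (2.1) suppose that $0\le\mu_{j,\nu+1}-\mu_{j\nu}\le L/k$ for all $j$ and $\nu$, where $L$ is fixed. Let $k\to\infty$, with $p\ge2$ and $2\le n\le\infty$ varying arbitrarily. Then, for any row $i$,*

$$\frac1k\sum_{\nu=1}^kE|\theta^{(n)}_{i\nu}-\mu_{i\nu}|\longrightarrow0$$

*if and only if $\min(n,\Gamma)=o(k^{2/3})$.*

PROOF. Suppose that the condition holds. By (2.2) and Lemma 5.1, $\max_\nu\|S(\nu)\|_2=o(k)$. The sequence $\vartheta_\nu+L\nu/k$ is nondecreasing. Hence (5.9) holds up to an error $Ld/k$, and (5.11) up to an error $L$.

Take $d=\lceil\epsilon k\rceil$ with $\epsilon$ small and fixed. Then (5.9) gives $E|\vartheta_\nu|\le L\epsilon+o(1)$ for $d\le\nu\le k-d$. By (5.11) and Lemma 5.1, the other indices contribute at most $CN_1^{3/4}\sqrt k+2Ld$ to $\sum E|\vartheta_\nu|$. As $\epsilon$ is arbitrary and $E|\xi_i|\to0$, the condition is sufficient.

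Conversely, suppose that $\min(n,\Gamma)\ge2\lambda k^{2/3}$ along a subsequence, for a fixed $0<\lambda\le1/2$. Put

$$n_0=\lfloor\lambda k^{2/3}\rfloor,\quad\nu_0=\lfloor k/2\rfloor,\quad a=(1+L)\sqrt k,\quad g=ca^{-1/3},\quad d_m=g\,\frac{m-p}p.$$

For $m\le m_1=m(n_0,i)$ we have $d_m\le gn_0\le\min(\sqrt k,\,g\Gamma/2)$.

First run (3.2) with $X_j=M_j+W_j$. The second differences of $-h$ are at least $2k^{-3/2}$, so $-(a-d_m)h-M_j$ is convex. By (3.1), $\mathcal G(X_j-d_mh)\ge G_{j,a}$. With $e_m=\|(d_mh-D_m)_+\|$ it follows that

$$R_m\ge d_mh+G_{i(m),a}-e_m\ell,\qquad1\le m\le m_1.\tag{5.13}$$

We have $e_m=0$ for $1\le m<p$. For $p\le m\le m_1$,

$$b(\langle d\rangle_m+g)=b(d_m+g/2)\ge d_m,$$

because $d_m\le g\Gamma/2$. Averaging (5.13) therefore gives $e_m\le b\langle e\rangle_m+a^{-1/3}Z_a$.

Since $p\ge2\lambda k^{2/3}/\gamma_0$, Lemma 4.2 (b) applies. By Lemma 3.2,

$$Ee_{m_1}\le(1+2n_0)a^{-1/3}EZ_a=o(\sqrt k).$$

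On the other hand, $d_{m_1}\ge g(n_0-3)$ is of exact order $\sqrt k$. So (5.13) gives $\liminf k^{-1}ER_{m_1}(\nu_0)>0$.

By Lemma 3.1, further cycles can only increase this residual. By the same lemma and (4.3), restoring the omitted terms of $X_j$ changes its mean by $O(\sqrt k)$. Hence, along the subsequence,

$$\liminf\frac1k\sum_{\nu\le\nu_0}E(\mu_{i\nu}-\theta^{(n)}_{i\nu})>0.\qquad\square$$

## 6 The test of homogeneity

Let $\bar x$ be the average of $x_1,\dots,x_k$. The likelihood ratio statistic of [13] for equality of the mean vectors against isotonic alternatives is

$$\bar\chi^2=\sum_\nu(x_\nu-\bar x)'\Lambda^{-1}(x_\nu-\bar x)-\sum_\nu(x_\nu-\hat\theta_\nu)'\Lambda^{-1}(x_\nu-\hat\theta_\nu).$$

For a diagonal covariance matrix its null mean is $p(H_k-1)$. For our $\Lambda$ with fixed $\gamma$, the elementary condition number bound for statistical dimensions (see [1]) gives $O(p^2\log k)$. Theorem 5.1 determines the leading term.

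THEOREM 6.1. *In the model (2.1) let $\mu_1=\dots=\mu_k$, $\Gamma\to\infty$ and $\Gamma/k^2\to0$. Then*

$$\frac{\bar\chi^2}{p\,\Gamma^{1/2}\log(k^2/\Gamma)}\longrightarrow\frac{c^{3/2}}2=0.541\ldots\quad\textit{in mean square}.$$

PROOF. We may take $\mu=0$. Let $z$ be a $p\times k$ standard normal matrix, and let $P=p^{-1}\mathbf 1\mathbf 1'$. For $1\le\lambda\le\lambda_1=1+\gamma p$ put $Q_\lambda=I-P+\lambda^{-1/2}P$. The data $Q_\lambda^{-1}z$ follow (2.1) with $(\lambda-1)/p$ in place of $\gamma$. Their statistic is

$$T(\lambda)=\max_\theta\{2\operatorname{tr}(z'Q_\lambda\theta)-|Q_\lambda\theta|^2\},$$

where $\theta$ ranges over the isotonic matrices with zero row sums and $|\cdot|$ is the Euclidean norm.

The unique maximizer is the regression with centred rows, and its norm is at most $\lambda^{1/2}|z|$. Let $v_\lambda$ be the average of its rows, and let $z^0=p^{-1/2}\sum_iz^i$. The envelope theorem gives

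$$T'(\lambda)=p\lambda^{-2}|v_\lambda|^2-p^{1/2}\lambda^{-3/2}\,z^0\cdot v_\lambda.\tag{6.1}$$

This is bounded in absolute value by $2|z|^2$, so we may integrate and take expectations.

Put $r(\lambda)=E|v_\lambda|^2$. By (5.12), $r(\lambda)\le C\lambda^{3/2}\log k$. By Theorem 5.1,

$$r(\lambda)\sim\tfrac14(c\lambda)^{3/2}\log(k^2/\lambda)$$

uniformly for $\lambda_1^{1/2}\le\lambda\le\lambda_1$. Since $v_\lambda$ is isotonic, $\pm z^0\cdot v_\lambda\le|\Pi(\pm z^0)|\,|v_\lambda|$. Theorem 2.2 then gives

$$|E\,z^0\cdot v_\lambda|\le\{H_k\,r(\lambda)\}^{1/2}\le C\lambda^{3/4}\log k.$$

Integrating (6.1) and using $ET(1)=p(H_k-1)$, we find

$$ET(\lambda_1)=(1+o(1))\frac{c^{3/2}p}4\int_{\lambda_1^{1/2}}^{\lambda_1}\lambda^{-1/2}\log\frac{k^2}\lambda\,d\lambda+O(p\lambda_1^{1/4}\log k).$$

The integral is asymptotic to $2\lambda_1^{1/2}\log(k^2/\lambda_1)$. The error term is negligible, because $2\log k=\log\lambda_1+\log(k^2/\lambda_1)$. Since $\lambda_1\sim\Gamma$, the mean is as asserted.

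Finally, $T(\lambda_1)$ is the squared length of the projection of $z$ onto a closed convex cone. Its gradient in $z$ has squared length $4T(\lambda_1)$. The Gaussian Poincaré inequality gives $\operatorname{Var}T(\lambda_1)\le4ET(\lambda_1)$, and the result follows. □

REMARK. When $\Gamma\to\infty$ we have $-\log b\sim1/\Gamma$, and so $N\sim\Gamma(1-b^{8n/3})$. Suppose also that $\mu=0$, $n\to\infty$ and $\Gamma=o(k^2)$. By Theorem 5.1, the trend after $n$ cycles is then asymptotically $(1-b^{8n/3})^{3/4}$ times the trend of $\hat\theta$. Thus the constant $b$, which bounds the numerical error in [14], also governs the growth of the statistical error.

REMARK. In section 5 the common noise $W_0$ enters only through error terms. Theorems 5.1 and 5.2 therefore remain true if the weights are computed from $\gamma$ while the data follow (2.1) with any other parameter in $[0,\gamma_0]$. The trend is caused by the weights.

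The mechanism is of the kind described by Neyman and Scott [10]. A single univariate isotonic regression has a small bias, which was studied by Dai, Song, Barber and Raskutti [4]. Its cumulative residuals are always nonnegative, so they do not cancel when averaged over the rows. The recursion (3.2) feeds this average back into every row, and the feedback accumulates over a number of cycles of order $\min(n,\Gamma)$. We have not treated other partial orders, other covariance structures, or the fluctuations around the limits above.
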